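# Distributional Treatment Effects in Randomized Experiments: A Uniform Central Limit Theorem without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the uniform functional central limit theorem of Byambadalai, Oka and Yasui (2024) for regression-adjusted distribution functions. Under randomization, the influence process is the sum of a weighted empirical distribution process and a conditional expectation of another one. Symmetrizing and sorting the potential outcomes reduces both to random walks. The error from the fitted regressions is controlled with one finite net. The proof uses no Donsker theorem, entropy integral, chaining or Z-estimation theory. It yields every conclusion of the original theorem, including uniformity in the data-generating law, under weaker conditions.

## 1. Introduction

A randomized experiment identifies the whole outcome distribution in each treatment arm, and pre-treatment covariates can make estimates of these distributions more precise. Byambadalai, Oka and Yasui (2024), henceforth BOY, adjust the empirical distribution functions with machine learning predictions. Their main result, Theorem 5.1, says that the adjusted estimator is asymptotically linear and Gaussian, uniformly over outcome thresholds and over data-generating laws.

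BOY treat the estimator as the solution of a general moment problem and import two substantial results: a local maximal inequality and a uniform Donsker theorem. Later work treats the estimator more directly but still imports results of these two kinds. Both rest on chaining.

This paper shows that neither is needed. First, an exact identity replaces the preliminary rate and the Taylor expansions. Second, one net, applied to the regression errors and to their squares, controls the remainder. Third, Doob's inequality for a random walk reduces the influence process to finitely many coordinates, with an error bound that does not depend on the law. That bound gives the Gaussian limit, its path regularity and the uniformity in the law.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 gives the identity. Section 5 states the theorem, and Section 6 concludes. The proofs are in the Appendix.

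## 2. Related Work

**Regression Adjustment.** The estimator has the augmented inverse probability weighted form of Robins et al. (1994), with cross-fitting as in Chernozhukov et al. (2018). Expanding such an estimator directly is standard. For average effects in experiments, Wager et al. (2016) showed that risk-consistent regressions suffice, with no $n^{-1/4}$ rate.

**Distributional Treatment Effects.** Oka et al. (2024) obtain a process limit for parametric distribution regression, and Westling et al. (2024) obtain one for survival curves. Byambadalai et al. (2025) allow covariate-adaptive designs and assume that the nuisance remainder is negligible.

The closest later argument that we know is that of Hirata et al. (2026), for partially observed outcomes. They already observe that the true scores need no entropy assumption and that known weights remove the rate conditions. Their theorem is stated for a fixed law and bounded fits. The three proofs compare as follows.

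| Task | BOY | Hirata et al. | This paper |
|---|---|---|---|
| Linearization | Z-estimation, following Belloni et al. (2017) | Exact bias formula | Exact identity |
| Nuisance remainder | Maximal inequality of Chernozhukov et al. (2014) | Entropy-integral inequality | One finite net |
| Gaussian limit | Uniform Donsker theorem | Uniform-entropy Donsker theorem | Random walk and the CLT in $\mathbb R^d$ |

**Empirical Processes.** The individual devices below are classical. Symmetrizing a weighted empirical distribution process and ordering the sample is the method of Marcus and Zinn (1984). Discretizing once after symmetrization goes back to Vapnik and Chervonenkis (1971), and Pollard (1984, Chapter II) combines it with a bound on empirical second moments. Jensen's inequality is often used to pass from a function class to its conditional expectations; see, for example, Portier and Segers (2018). Finite-dimensional approximation is the usual route to weak convergence (van der Vaart and Wellner, 1996, Section 1.5). Our contribution is to show that these devices alone prove the whole theorem.

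## 3. Setup and Parameters

### 3.1 Setup and Notation

Each of $n$ independent units has covariates $X$, a treatment $W\in\{1,\dots,K\}$ and real potential outcomes $Y(1),\dots,Y(K)$, with joint law $P$. We observe $Z=(X,W,Y)$, where $Y=Y(W)$. Let $\pi_w=P(W=w)$, and let $n_w$ be the size of arm $w$. Fix $c>0$.

**Assumption 3.1.** $W$ is independent of $(X,Y(1),\dots,Y(K))$.

**Assumption 3.2.** $c\le\pi_w\le1-c$ for every $w$.

These are the standing assumptions of BOY, whose design probabilities are bounded away from zero and one. Let $\mathcal P$ be the set of all laws that satisfy them.

### 3.2 Parameters of interest

Fix a nonempty set of thresholds $\mathcal Y\subset\mathbb R$. The target and the nuisance function are
$$
\theta_y^{(w)}=P(Y(w)\le y),\qquad \gamma_y^{(w)}(x)=P(Y(w)\le y\mid X=x),
$$
where the latter is a regular conditional distribution function. Distributional, probability and quantile treatment effects are functionals of these distribution functions. Outcomes may be discrete, continuous or mixed.

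## 4. Regression-Adjusted Estimator

Split the units, independently of the data, into a fixed number $L$ of folds. Let $\ell(i)$ be the fold of unit $i$, and let $\hat\gamma^{(w)}_{y,\ell}$ be the regression fitted outside fold $\ell$. The estimator of BOY is
$$
\hat\theta_y^{(w)}=\frac1{n_w}\sum_{i:W_i=w}\Big(1\{Y_i\le y\}-\hat\gamma^{(w)}_{y,\ell(i)}(X_i)\Big)+\frac1n\sum_{i=1}^n\hat\gamma^{(w)}_{y,\ell(i)}(X_i).\tag{1}
$$
Its value when $n_w=0$ is immaterial, since this event has probability at most $(1-c)^n$.

**Influence function.** Write $\mathbb P_n$ for the average over the units and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. We drop the superscript $w$ whenever the arm is fixed. Put $A=1\{W=w\}/\pi_w$ and $I_y=1\{Y(w)\le y\}$, and define
$$
\psi_y(Z;g)=A\big(1\{Y\le y\}-g(X)\big)+g(X)-\theta_y,\qquad \psi_y=\psi_y(\,\cdot\,;\gamma_y).
$$
The identity $Y=Y(W)$ and Assumption 3.1 give
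$$
\psi_y+\theta_y=AI_y+(1-A)\gamma_y(X),\qquad \gamma_y(X)=E[I_y\mid X,W].\tag{2}
$$
In particular, $P\psi_y=0$.

**Lemma 4.1 (Exact expansion).** *Let $\bar A=n_w/(n\pi_w)$ and $e_{iy}=\hat\gamma_{y,\ell(i)}(X_i)-\gamma_y(X_i)$. If $n_w>0$, then*
$$
\bar A\sqrt n(\hat\theta_y-\theta_y)=\mathbb G_n\psi_y+\frac1{\sqrt n}\sum_{i=1}^n(1-A_i)e_{iy}+\sqrt n(\bar A-1)\Big(\frac1n\sum_{i=1}^ne_{iy}+\frac{\mathbb G_n\gamma_y}{\sqrt n}\Big).\tag{3}
$$

The last term accounts for the use of $n_w$, rather than $n\pi_w$, in (1).

## 5. Asymptotic distribution

**Additional Notation.** The norm on $\ell^\infty(\mathcal Y)^K$ is $\|z\|=\max_w\sup_y|z^{(w)}(y)|$. Let $\mathrm{BL}_1$ be the set of 1-Lipschitz functions with values in $[0,1]$, and let $E^*$ denote outer expectation. The $L^q(Q)$ norm is $\|\cdot\|_{Q,q}$, and $\|\cdot\|_n=\|\cdot\|_{\mathbb P_n,2}$. Define
$$
Z_{n,P}=(\mathbb G_n\psi_y^{(w)})_{y,w},\qquad \rho_P(y,y')=\max_w\|\psi_y^{(w)}-\psi_{y'}^{(w)}\|_{P,2}.
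$$
The symbol $\lesssim$ hides a factor that depends only on $c$, $K$, $L$ and the constant $C$ below. Let $\mathcal P_n\subset\mathcal P$ be any sequence of sets of laws.

**Assumption 5.1 (Fitted regressions).** There are a constant $C$ and sequences $\Delta_n\to0$, $\tau_n\ge0$ and $s_n\ge1$ with
$$
r_n:=\tau_n\sqrt{s_n}+(s_n^3/n)^{1/4}\to0.
$$
For all large $n$ and all $P\in\mathcal P_n$, there are nonrandom sets of functions $\mathcal G_y^{(w)}\ni\gamma_y^{(w)}$ such that:

(i) With probability at least $1-\Delta_n$, we have $\hat\gamma^{(w)}_{y,\ell}\in\mathcal G_y^{(w)}$ for all $y,w,\ell$.

(ii) Every $g\in\mathcal G_y^{(w)}$ satisfies $\|g-\gamma_y^{(w)}\|_{P,2}\le\tau_n$.

(iii) The class $\mathcal F=\{\psi_y^{(w)}(\cdot\,;g):y\in\mathcal Y,\ w\le K,\ g\in\mathcal G_y^{(w)}\}$ has an envelope $H$ with $\|H\|_{P,4}\le C$. For every finitely supported probability measure $Q$, it is covered by at most $e^{s_n}$ closed $L^2(Q)$ balls of radius $\|H\|_{Q,2}/n$.

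As in BOY, these classes are taken to be suitably measurable, so that the suprema below are random variables and Fubini's theorem applies.

**Theorem 5.2 (Uniform Functional Central Limit Theorem).** *Let Assumptions 3.1 and 3.2 hold.*

*(a) Under Assumption 5.1, uniformly in $P\in\mathcal P_n$,*
$$
\|\sqrt n(\hat\theta-\theta)-Z_{n,P}\|=O_P(r_n)=o_P(1).
$$

*(b) For each $P\in\mathcal P$, the centered Gaussian process with covariance $P(\psi_y^{(w)}\psi_{y'}^{(w')})$ has a tight version $Z_P$ in $\ell^\infty(\mathcal Y)^K$, and*
$$
\sup_{P\in\mathcal P}\ \sup_{h\in\mathrm{BL}_1}\big|E^*h(Z_{n,P})-Eh(Z_P)\big|\to0.
$$

*(c) The paths of $Z_P$ are almost surely uniformly $\rho_P$-continuous. For all $P\in\mathcal P$ and $0<\delta\le1$,*
$$
E\|Z_P\|\lesssim1,\qquad E\sup_{\rho_P(y,y')\le\delta}\max_w\big|Z_P^{(w)}(y)-Z_P^{(w)}(y')\big|\lesssim\sqrt\delta.
$$

This contains Theorem 5.1 of BOY. Appendix B.3 checks that their conditions imply Assumption 5.1 with $s_n=O(\log n)$ and $\tau_n=o(n^{-1/4})$, and that (c) implies their statements about paths. Parts (b) and (c) need no entropy or smoothness condition.

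**Idea of the proof.** For (a), a net of radius of order $1/n$ is so fine that the Cauchy–Schwarz inequality disposes of the approximation error. The maximum over the net costs a factor $\sqrt{s_n}$, which the small size of the regression errors absorbs.

For (b) and (c), cut the line into $m$ cells on which $\theta_y$ varies by at most $1/m$. By (2) and Jensen's inequality, it is enough to study weighted indicators of $Y(w)$. Within a cell these give a random walk with at most $n/m$ steps on average. After scaling, its maximum has fourth moment of order $m^{-2}$ when $n\ge m$. The sum over the $m$ cells is of order $1/m$, whatever the law $P$.

## 6. Conclusion

The uniform limit theorem for regression-adjusted distribution functions follows from one identity and two short inequalities. The argument allows unbounded fits, atoms in the outcome distribution and nuisance classes of growing complexity.

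It has three limitations. First, a single net loses a logarithm. With polynomial covering numbers we need $\tau_n\sqrt{\log n}\to0$, which is weaker than the condition of BOY but stronger than the consistency that suffices with chaining. Second, sorting requires a scalar outcome. Third, we do not revisit the separate result of BOY on the delta method and the multiplier bootstrap.

---

# Appendix

Appendix A proves the expansion. Appendix B lists the textbook facts that we use, proves Theorem 5.2, and recovers the statement of BOY.

## A. Proof for Section 4

**Proof of Lemma 4.1.** Write $g_i=\hat\gamma_{y,\ell(i)}(X_i)=\gamma_y(X_i)+e_{iy}$. Subtracting $\theta_y$ from (1) and multiplying by $\bar A$ gives
$$
\bar A(\hat\theta_y-\theta_y)=\frac1n\sum_i\Big[A_i\big(1\{Y_i\le y\}-g_i\big)+g_i-\theta_y\Big]+(\bar A-1)\frac1n\sum_i(g_i-\theta_y).
$$
The bracket equals $\psi_y(Z_i)+(1-A_i)e_{iy}$. Multiply by $\sqrt n$, and use $P\psi_y=0$ and $P\gamma_y=\theta_y$. ∎

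## B. Key Tools and Proofs for Section 5

### B.1 Key tools

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, independent of the units. Write $\mathbb G_n^\circ f=n^{-1/2}\sum_i\varepsilon_if_i$, where $f_i$ is the value of $f$ at unit $i$. We use four textbook facts.

**(T1) Symmetrization.** For a class of integrable functions, $E\sup_f|\mathbb G_nf|\le2E\sup_f|\mathbb G_n^\circ f|$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).

**(T2) Finite maxima.** If $Ee^{\lambda U_j}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ and all $j\le N$, then $E\max_j|U_j|\le\sigma\sqrt{2\log(2N)}$ (Boucheron et al., 2013, Section 2.5). This applies to centered Gaussian variables of variance at most $\sigma^2$. Conditionally on the units, it also applies to $\mathbb G_n^\circ f$ when $\|f\|_n\le\sigma$.

**(T3) Doob's $L^4$ inequality.** For constants $|b_i|\le1$,
$$
E\max_{k\le N}\Big|\sum_{i\le k}\varepsilon_ib_i\Big|^4\le(4/3)^4\,E\Big|\sum_{i\le N}\varepsilon_ib_i\Big|^4\le(4/3)^4\cdot3N^2\le10N^2.
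$$

**(T4) The CLT in $\mathbb R^d$.** Fix $d$ and $B$. Let $V_1,V_2,\dots$ be i.i.d. centered vectors in $[-B,B]^d$, and let $V$ be centered Gaussian with the same covariance. Then $Eh(n^{-1/2}\sum_{i\le n}V_i)-Eh(V)\to0$, uniformly in $h\in\mathrm{BL}_1$ and in the law of $V_1$. To see the uniformity in the law, take any sequence of laws, pass to a subsequence whose covariances converge, and apply the Lindeberg–Feller theorem.

For an arm $w$ and an integer $m\ge1$, partition $[0,1]$ into $m$ intervals of length $1/m$. Call their preimages in $\mathbb R$ under $y\mapsto\theta_y^{(w)}$ the *cells*. Each cell is an interval, possibly empty. Write $y\sim y'$ if $y$ and $y'$ lie in the same cell.

**Lemma B.1 (Random walk bound).** *Let $P\in\mathcal P$, fix $w$, and let $b$ be a function of $W$ with $|b|\le1$. Both the family $u_y=bI_y$ and the family $u_y=b\gamma_y(X)$ satisfy*
$$
E\sup_{y\sim y'}|\mathbb G_n(u_y-u_{y'})|\le8\Big(\frac1m+\frac1n\Big)^{1/4},\qquad E\sup_y|\mathbb G_nu_y|\le10.
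$$

**Proof.** The suprema are measurable by right-continuity. The second bound follows from the first by taking $m=1$ and $y'\to-\infty$. By (2), $\mathbb G_n(b\gamma_y)$ is the conditional expectation of $\mathbb G_n(bI_y)$ given $(X_i,W_i)_{i\le n}$. By Jensen's inequality, it therefore suffices to treat $u_y=bI_y$.

Let $B_j$ be the union of the intervals $(y,y']$ with both endpoints in cell $j$. The sets $B_j$ lie in different cells and are therefore disjoint. Each is an increasing union of such intervals, so $p_j:=P(Y(w)\in B_j)\le1/m$, even if $Y(w)$ has atoms. The number $N_j$ of units with $Y_i(w)\in B_j$ is binomial, and hence
$$
\sum_jEN_j^2\le\sum_j(n^2p_j^2+np_j)\le n^2/m+n.
$$

Condition on the units, and sort those in $B_j$ by $Y_i(w)$. Let $M_j$ be the largest absolute partial sum of the $\varepsilon_ib_i$ in this order. For $y<y'$ in cell $j$, the units with $Y_i(w)\in(y,y']$ are consecutive, so $|\mathbb G_n^\circ(u_y-u_{y'})|\le2M_j/\sqrt n$. By (T1) and (T3),
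$$
E\sup_{y\sim y'}|\mathbb G_n(u_y-u_{y'})|\le\frac4{\sqrt n}\Big(\sum_jEM_j^4\Big)^{1/4}\le\frac4{\sqrt n}\Big(10\sum_jEN_j^2\Big)^{1/4}\le8\Big(\frac1m+\frac1n\Big)^{1/4}.\qquad∎
$$

**Lemma B.2 (One net).** *Let Assumption 5.1 hold, let $P\in\mathcal P_n$, and fix $w$. Put*
$$
\mathcal H=\{(1-A)(g-\gamma_y)(X):y\in\mathcal Y,\ g\in\mathcal G_y\},\qquad S=\sup_{f\in\mathcal H}\|f\|_n.
$$
*Then $ES\lesssim r_n/\sqrt{s_n}$ and $E\sup_{f\in\mathcal H}|\mathbb G_nf|\lesssim r_n$.*

**Proof.** Each $f\in\mathcal H$ is a difference $\psi_y(\cdot\,;g)-\psi_y$ of two members of $\mathcal F$, so $|f|\le2H$. Since $A$ is independent of $X$ and $E(1-A)^2\le1/c$, we also have $Pf^2\le\tau_n^2/c$.

Condition on the units, and take the cover in Assumption 5.1(iii) with $Q=\mathbb P_n$. Assign to each $f$ a pair of balls containing its two terms, and keep one $f$ for each pair that occurs. This leaves at most $e^{2s_n}$ members of $\mathcal H$, and every $f\in\mathcal H$ satisfies $\|f-\tilde f\|_n\le4\|H\|_n/n$ for one of them, $\tilde f$. By the Cauchy–Schwarz inequality,
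$$
|\mathbb G_n^\circ(f-\tilde f)|\le\frac{4\|H\|_n}{\sqrt n},\qquad|\mathbb G_n^\circ(f^2-\tilde f^2)|\le\frac{16\|H\|_n^2}{\sqrt n}.
$$
Apply (T2) to the retained functions and to their squares. With (T1) and $\|H\|_{P,4}\le C$, this gives
$$
E\sup_{f\in\mathcal H}|\mathbb G_nf|\lesssim\sqrt{s_n}\,ES+n^{-1/2},\tag{4}
$$
$$
E\sup_{f\in\mathcal H}|\mathbb G_n(f^2)|\lesssim\sqrt{s_n}\,E\|H^2\|_n+n^{-1/2}\lesssim\sqrt{s_n}.\tag{5}
$$
Since $S^2\le\tau_n^2/c+n^{-1/2}\sup_f|\mathbb G_n(f^2)|$, inequality (5) yields
$$
ES\lesssim\tau_n+(s_n/n)^{1/4}=r_n/\sqrt{s_n}.
$$
Substitute this into (4), and note that $n^{-1/2}\le r_n$. ∎

### B.2 Proof of Theorem 5.2

All bounds below are uniform in $P$: over $\mathcal P_n$ in Step 1, and over $\mathcal P$ afterwards.

**Step 1. (Linearization)** Fix $w$ and work on the event in Assumption 5.1(i). On this event, $(1-A)(\hat\gamma_{y,\ell}-\gamma_y)(X)$ belongs to $\mathcal H$ for all $y$ and $\ell$. The second term on the right of (3) is therefore bounded in absolute value, for all $y$, by
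$$
\sum_{\ell=1}^L\ \sup_{f\in\mathcal H}\Big|\frac1{\sqrt n}\sum_{i:\ell(i)=\ell}f(Z_i)\Big|.
$$
Randomization gives $Pf=0$ on $\mathcal H$. Thus each normalized inner sum is the conditional expectation of $\mathbb G_nf$ given the split and the data in fold $\ell$. By Jensen's inequality and Lemma B.2, the display has mean $\lesssim r_n$.

For the third term, $|1-A|\ge c$ gives
$$
\sup_y\frac1n\sum_i|e_{iy}|\le LS/c=O_P(r_n).
$$
Also, $\sup_y|\mathbb G_n\gamma_y|=O_P(1)$ by Lemma B.1, and $\sqrt n(\bar A-1)$ is centered with variance at most $1/c$. Hence (3) becomes
$$
\sup_y\big|\bar A\sqrt n(\hat\theta_y-\theta_y)-\mathbb G_n\psi_y\big|=O_P(r_n).
$$
By (2) and Lemma B.1, applied with $b=cA$ and $b=c(1-A)$, we have $\sup_y|\mathbb G_n\psi_y|=O_P(1)$. Dividing by $\bar A=1+O_P(n^{-1/2})$ proves (a).

**Step 2. (Reduction to finitely many coordinates)** For each arm $w$, choose one point of $\mathcal Y$ in each cell that meets $\mathcal Y$. Let $t_m^w(y)$ be the chosen point in the cell of $y$, and define
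$$
(\Pi_mz)^{(w)}(y)=z^{(w)}(t_m^w(y)).
$$
Then $\Pi_mz$ depends on at most $Km$ coordinates of $z$. By (2) and Lemma B.1 again,
$$
E\|Z_{n,P}-\Pi_mZ_{n,P}\|\lesssim(1/m+1/n)^{1/4}.\tag{6}
$$
For $y\sim y'$, Jensen's inequality gives
$$
|\theta_y-\theta_{y'}|\le\|\gamma_y-\gamma_{y'}\|_{P,2}\le\|I_y-I_{y'}\|_{P,2}\le m^{-1/2}.
$$
So (2) also implies
$$
\big\|\psi_y^{(w)}-\psi^{(w)}_{t_m^w(y)}\big\|_{P,2}\lesssim m^{-1/2}.\tag{7}
$$

**Step 3. (Construction of the limit)** Fix $P$, and let $G$ be any centered Gaussian process with the covariance in (b). The quantity $\|\Pi_mz-\Pi_kz\|$ is a nonnegative continuous function of finitely many coordinates of $z$. The finite-dimensional CLT, Fatou's lemma and (6) therefore give
$$
E\|\Pi_mG-\Pi_kG\|\le\liminf_{n}E\|\Pi_mZ_{n,P}-\Pi_kZ_{n,P}\|\lesssim m^{-1/4}+k^{-1/4}.
$$
Each $\Pi_mG$ takes values in a finite-dimensional subspace of $\ell^\infty(\mathcal Y)^K$. The closed span of these subspaces is a separable Banach space, in which $(\Pi_mG)_m$ is Cauchy in mean. It thus converges in mean to a tight random element $Z_P$, and
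$$
E\|Z_P-\Pi_mG\|\lesssim m^{-1/4}.\tag{8}
$$
By (7), each coordinate of $\Pi_mG$ also converges in $L^2$ to the same coordinate of $G$. So $Z_P$ is a version of $G$.

**Step 4. (Uniform weak convergence)** For $h\in\mathrm{BL}_1$, inequalities (6) and (8) give
$$
|E^*h(Z_{n,P})-Eh(Z_P)|\lesssim(1/m+1/n)^{1/4}+|Eh(\Pi_mZ_{n,P})-Eh(\Pi_mG)|.
$$
Although $\Pi_m$ depends on $P$, the map $h\circ\Pi_m$ is always a $[0,1]$-valued, 1-Lipschitz function of at most $Km$ coordinates. Moreover, $|\psi_y^{(w)}|\le2/c$. For fixed $m$, (T4) shows that the last term tends to zero uniformly in $P$ and $h$. Letting $n\to\infty$ and then $m\to\infty$ proves (b).

**Step 5. (Paths)** Inequality (8) with $m=1$ gives $E\|Z_P\|\lesssim1+E\|\Pi_1G\|\lesssim1$.

Let $\omega(\delta)$ be the supremum in (c), and take $m=\lceil\delta^{-2}\rceil$. If $\rho_P(y,y')\le\delta$, then by (7) the variable $(\Pi_mG)^{(w)}(y)-(\Pi_mG)^{(w)}(y')$ is centered Gaussian with standard deviation $\lesssim\delta$. At most $Km^2$ distinct variables arise in this way. By (8) and (T2),
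$$
E\omega(\delta)\lesssim m^{-1/4}+\delta\sqrt{\log(2Km^2)}\lesssim\sqrt\delta.
$$
Since $\omega$ is monotone, $\omega(\delta)\to0$ almost surely as $\delta\downarrow0$. This proves (c). ∎

### B.3 Regularity conditions of the original theorem

Theorem 5.1 of BOY is stated under their Assumptions D.11–D.13. We need only the following parts, where $N$ denotes a covering number and $0<\epsilon\le1$.

- **D.12(i).** The class $\mathcal F_0$ of true scores has an envelope $F_0$ with $\|F_0\|_{P,q}\le C$ for some $q\ge4$, and $\sup_QN(\epsilon\|F_0\|_{Q,2},\mathcal F_0,L^2(Q))\le(e/\epsilon)^C$.
- **D.13.** With probability tending to one uniformly in $P$, the fits lie in nonrandom sets $\mathcal G_{yn}$. Each coordinate of a member of $\mathcal G_{yn}$ is within $\tau_n=o(n^{-1/4})$ of the truth in $L^2(P)$. The scores built from these sets lie in a class $\mathcal F_1$ with envelope $F_1\le F_0$ and $\sup_QN(\epsilon\|F_1\|_{Q,2},\mathcal F_1,L^2(Q))\le e/\epsilon$.
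- **D.12(ii)(b).** For a semimetric $d_{\mathcal Y}$ and some $\alpha_1>0$, $d_{\mathcal Y}(y,y')\le\delta$ implies $\rho_P(y,y')^2\le C\delta^{\alpha_1}$.

Let $\mathcal G_y^{(w)}$ consist of $\gamma_y^{(w)}$ and the $w$-th coordinates of the members of $\mathcal G_{yn}$. Then $\mathcal F\subset\mathcal F_0\cup\mathcal F_1$. Taking $H=F_0$ and $\epsilon=1/n$ verifies Assumption 5.1 with
$$
s_n=\log\{(en)^C+en\}=O(\log n),\qquad r_n=O\big(n^{-1/4}(\log n)^{3/4}\big).
$$
The same orders hold if the bound $e/\epsilon$ in D.13 is relaxed to any fixed power of $e/\epsilon$.

Parts (a) and (b) of Theorem 5.2 now give the expansion and the weak convergence asserted by BOY, uniformly in $P\in\mathcal P_n$. By part (c) and D.12(ii)(b), the paths of $Z_P$ are almost surely uniformly $d_{\mathcal Y}$-continuous. Writing $|\cdot|$ for the Euclidean norm on $\mathbb R^K$, we also obtain
$$
\sup_{P\in\mathcal P_n}E\sup_{y\in\mathcal Y}|Z_P(y)|\lesssim1,\qquad \sup_{P\in\mathcal P_n}E\sup_{d_{\mathcal Y}(y,y')\le\delta}|Z_P(y)-Z_P(y')|\lesssim\delta^{\alpha_1/4}\to0\quad(\delta\downarrow0).
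$$
These are the remaining assertions of their theorem.
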